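\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
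\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\model}{X-ETD($n$)}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Convergence Proof for Expected Emphatic TD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected emphatic TD, or {\model}, stabilizes off-policy temporal difference learning with a learned state weighting. Jiang, Zhang, Chelu, White and van Hasselt showed that it converges almost surely when the weighting is accurate enough. Their proof, however, leaves the main difficulty to a general theorem on stochastic approximation with Markov noise. In this paper we prove their result directly. We append the coordinate $1$ to the error vector and follow the direction of the resulting vector and the logarithm of its length. The direction moves slowly however large the error is, and convergence follows from two telescoping sums. The argument needs no preliminary bound on the iterates, martingale convergence theorem, Poisson equation, limiting ODE or partition of time into blocks. It covers every learning rate sequence in the original theorem, monotone or not, and gives an explicit tolerance for the error in the weighting.
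\end{abstract}

Off-policy temporal difference (TD) learning can diverge under linear function approximation. Emphatic algorithms prevent this by weighting each update with a followon trace \citep{sutton2016,jiang2021a}. The trace depends on the whole past, which makes it awkward to use with replay. \citet{jiang2021b} therefore replace it with a learned estimate of its expectation. Their main result, Theorem~1 of that paper, is that the resulting algorithm {\model} converges almost surely if the estimate is close enough.

That theorem is deduced from two substantial earlier results. One says that the expected update matrix is positive definite under the exact emphasis \citep{jiang2021a}. The other, Proposition~4.8 of \citet{bertsekas1996}, turns positive definiteness into almost sure convergence, and it contains most of the work. The obstacle is that the noise is correlated in time and grows with the iterate. To average the noise one wants bounded iterates, and to bound the iterates one has to average the noise.

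We avoid this circle by normalizing the error in the analysis, leaving the algorithm unchanged. The noise then acts on a unit vector, so there is nothing to bound in advance. This paper gives
1) a proof, about a page long, of almost sure convergence for linear updates with mixing coefficients;
2) a direct proof of positive definiteness under the learned emphasis, with an explicit tolerance;
3) as a consequence, the full convergence theorem for {\model}, for both sequential and i.i.d.\ data.
Beyond basic analysis and the rules of conditional expectation, we use only the geometric convergence of a finite ergodic Markov chain, stated in \eqref{eq:ergodic}.

\section{Background}
Vectors and matrices are in bold. We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $\ip{\mathbf X}{\mathbf Y}\doteq\operatorname{tr}(\mathbf X^\top\mathbf Y)$, and $\norm{\cdot}_F$ for the Frobenius norm. A square matrix $\A$, symmetric or not, is positive definite (p.d.) if $\y^\top\A\y\ge\lambda\norm{\y}^2$ for some $\lambda>0$ and all $\y$. The setting and assumptions are those of \citet{jiang2021b}.

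\subsection{Reinforcement Learning setup}
Fix a Markov decision process with a finite state space $\calS$, finitely many actions, a reward function $r$ and a discount function $\gamma:\calS\to[0,1]$. Actions come from a behavior policy $\mu$, and a target policy $\pi$ is to be evaluated. Their state transition matrices are $\bP_\mu$ and $\bP_\pi$.

\begin{assumption}\label{a:ergodic}
(Ergodicity) $\bP_\mu$ is irreducible and aperiodic.
\end{assumption}
\begin{assumption}\label{a:coverage}
(Coverage) $\mu(a|s)>0$ whenever $\pi(a|s)>0$.
\end{assumption}

Under Assumption~\ref{a:ergodic}, the stationary distribution $\bd_\mu$ has $d_{\min}\doteq\min_s d_\mu(s)>0$, and there are $C>0$ and $q\in(0,1)$ such that \citep[Theorem~4.9]{levin2017}
\begin{equation}\label{eq:ergodic}
\textstyle\sum_{s'}|\bP_\mu^j(s,s')-d_\mu(s')|\le Cq^j\qquad\text{for all $s$ and all $j\ge0$}.
\end{equation}

Along a trajectory $(S_0,A_0,S_1,\dots)$, put $R_{t+1}\doteq r(S_t,A_t)$, $\gamma_t\doteq\gamma(S_t)$ and
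\[
\rho_t\doteq\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad c_{t,j}\doteq\prod_{i=t}^{t+j-1}\rho_i\gamma_{i+1},\qquad c_{t,0}\doteq1.
\]
Fix $n\ge1$. In the \emph{sequential setting}, update $t$ uses the segment $(S_t,A_t,\dots,S_{t+n})$ of a single trajectory with an arbitrary initial distribution. In the \emph{i.i.d.\ setting}, each update uses an independent segment of $n$ steps started from $\bd_\mu$. We write the formulas for the sequential setting.

\subsection{Policy Evaluation with expected emphasis}

\paragraph{Emphasis} The followon trace is given by $F_0=\dots=F_{n-1}=1$ and $F_{t+n}=c_{t,n}F_t+1$. The expected emphasis is $f(s)\doteq\lim_{t\to\infty}\E[F_t\mid S_t=s]$.\footnote{\citet{jiang2021b} assume that this finite limit exists, and so do we. The theorem cannot be stated without it.} Let $f_\theta:\calS\to\mathbb R$ be a fixed estimate of $f$. The diagonal matrices $\D_\mu^\theta$ and $\D_\mu^\epsilon$ have entries $d_\mu(s)f_\theta(s)$ and $d_\mu(s)(f_\theta(s)-f(s))$, respectively.

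\paragraph{\model} Let $\bPhi$ be the feature matrix, with rows $\bphi(s)^\top$. From any fixed $\w_0$, the algorithm iterates
\begin{equation}\label{eq:update}
\w_{t+1}=\w_t+\alpha_t(\bb_t-\A_t\w_t),
\end{equation}
where $\A_t$ and $\bb_t$ are the coefficients of the affine map\footnote{The displayed {\model} update of \citet{jiang2021b} has $S_t$ for $S_k$ in the last term of the TD error. We follow their definitions of $\delta_k$, $\A_t$ and $\bb_t$, which agree with \eqref{eq:coefficients}.}
\begin{align}
\bb_t-\A_t\w&\doteq f_\theta(S_t)\bphi(S_t)\sum_{j=0}^{n-1}c_{t,j}\,\rho_{t+j}\,\delta_{t+j}(\w),\label{eq:coefficients}\\
\delta_k(\w)&\doteq R_{k+1}+\gamma_{k+1}\bphi(S_{k+1})^\top\w-\bphi(S_k)^\top\w.\notag
\end{align}
With $\bGamma\doteq\operatorname{diag}(\gamma)$ and $r_\pi(s)\doteq\sum_a\pi(a|s)r(s,a)$, define
\[
\Q\doteq(\bP_\pi\bGamma)^n,\qquad
\br_\pi^n\doteq\sum_{j=0}^{n-1}(\bP_\pi\bGamma)^j\br_\pi,\qquad
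\A\doteq\bPhi^\top\D_\mu^\theta(\I-\Q)\bPhi,\qquad
\bb\doteq\bPhi^\top\D_\mu^\theta\br_\pi^n.
\]

\begin{assumption}\label{a:rates}
(Learning rates) The $\alpha_t\ge0$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}
\begin{assumption}\label{a:rank}
(Features) The columns of $\bPhi$ are linearly independent.
\end{assumption}

Assumption~\ref{a:rank} is made in the appendix of \citet{jiang2021b} and used in their proof. It is also implicit in their theorem, because $\A^{-1}$ does not exist without it.

\section{Proposal: Track the Direction of the Error}

We isolate the probabilistic part of the theorem in a statement about general linear updates. In this section $\A_t,\bb_t,\A,\bb$ need not come from {\model}, and no Markov property is assumed.

\begin{proposition}\label{p:linear}
(Convergence of linear updates) Let $\{\w_t\}$ follow \eqref{eq:update} under Assumption~\ref{a:rates}, and let $\{\calG_k\}$ be a filtration such that $(\A_k,\bb_k)$ is $\calG_{k+1}$-measurable. Suppose that
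\begin{itemize}
\item[(a)] $\A_t$ and $\bb_t$ are bounded by a deterministic constant;
\item[(b)] there are deterministic $\A$, $\bb$ and $\beta_j\ge0$ with $\sum_j\beta_j<\infty$ such that, for all $t\ge k\ge0$,
\[
\norm{\E[\A_t\mid\calG_k]-\A}+\norm{\E[\bb_t\mid\calG_k]-\bb}\le\beta_{t-k}\quad\text{a.s.};
\]
\item[(c)] $\A$ is p.d.
\end{itemize}
Then $\w_t\to\A^{-1}\bb$ almost surely.
\end{proposition}

The proof is in Appendix~\ref{app:linear}. Its idea is to append a $1$ to the error $\be_t\doteq\w_t-\A^{-1}\bb$. The vector $\x_t\doteq(\be_t,1)$ obeys a homogeneous linear recursion and has length at least $1$. Its length and its direction each supply one estimate.

\paragraph{Length} In one step, $\log\norm{\x_t}$ falls by at least $\alpha_t$ times a noisy version of
\[
h_t\doteq\frac{\be_t^\top\A\be_t}{1+\norm{\be_t}^2},
\]
less a term of order $\alpha_t^2$. The logarithm is never negative, so its total fall is bounded.

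\paragraph{Direction} The direction of $\x_k$ changes by $O(\alpha_k)$ at step $k$, with a deterministic constant. By (b), this change contributes $O(\alpha_k\beta_{t-k-1})$ to the mean of the noise at a later time $t$. These contributions, weighted by $\alpha_t$, have a finite sum because $\sum_t\alpha_t^2<\infty$.

\medskip
Together the estimates give $\E\sum_t\alpha_th_t<\infty$. The terms are nonnegative, so the sum is finite almost surely, and since $h_t$ varies slowly it must tend to zero.

\section{Expected Emphatic TD learning}

It remains to check (a)--(c) for {\model}. Both propositions below are proved by direct computation in Appendix~\ref{app:xetd}.

\subsection{Mixing}
Given the trajectory up to $S_t$, the expected coefficients depend only on $S_t$. The state chain is thus the only chain whose mixing we need.

\begin{proposition}\label{p:mixing}
(Mixing of the coefficients) Under Assumptions~\ref{a:ergodic} \&~\ref{a:coverage}, in either setting, there is a filtration as in Proposition~\ref{p:linear} for which the coefficients \eqref{eq:coefficients} satisfy (a) and (b).
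\end{proposition}

\subsection{Stability}
When $f_\theta=f$, the column sums of $\D_\mu^\theta(\I-\Q)$ are the probabilities $d_\mu(s)$. A small error in the emphasis leaves them positive, which is enough for positive definiteness.

\begin{proposition}\label{p:stability}
(Stability) Let Assumptions~\ref{a:ergodic} \&~\ref{a:coverage} hold. If $\kappa\doteq d_{\min}-|\calS|\,\norm{\D_\mu^\epsilon}>0$, then
\[
\w^\top\A\w\ge\tfrac{\kappa}{2}\norm{\bPhi\w}^2\qquad\text{for all }\w.
\]
\end{proposition}

\subsection{Convergence}
We obtain Theorem~1 of \citet{jiang2021b}, with a value for its constant $\eta$ that does not depend on $\theta$, $\pi$, $\gamma$, $n$ or the features.

\begin{theorem}\label{t:main}
(Convergence of \model) Let Assumptions~\ref{a:ergodic}--\ref{a:rank} hold and put $\eta\doteq d_{\min}/|\calS|$. In both the sequential and the i.i.d.\ setting, the iterates of {\model} satisfy
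\[
\norm{\D_\mu^\epsilon}<\eta\implies\lim_{t\to\infty}\w_t=\A^{-1}\bb\quad\text{a.s.}
\]
\end{theorem}

The proof, in Appendix~\ref{app:xetd}, combines the three propositions. The tolerance serves only to make $\A$ p.d. Propositions~\ref{p:linear} and~\ref{p:mixing} give convergence whenever $\A$ is p.d., so every case covered by the original proof is covered here.

The iterates converge even without Assumption~\ref{a:rank}. Let the columns of $\B$ be an orthonormal basis for the span of the vectors $\bphi(s)$. The component of $\w_t$ orthogonal to this span never changes, while $\B^\top\w_t$ follows {\model} with the feature matrix $\bPhi\B$, to which Theorem~\ref{t:main} applies.

\section{Related Work}

For Markov noise, Proposition~\ref{p:linear} is essentially Proposition~4.8 of \citet{bertsekas1996}; our contribution is the proof. Theirs groups the updates into blocks, controls the iterates within each block, and ends with a supermartingale argument. \citet{qian2026} refine this approach with shrinking blocks, and \citet{zhang2025} formalizes the refinement through the Robbins--Siegmund theorem, for $\alpha_t=(t+2)^{-\nu}$ with $2/3<\nu<1$. The ODE method needs a separate proof that the iterates are bounded \citep{benveniste1990,liu2025}. Other recent analyses use the Poisson equation \citep{lee2026,liu2026}, or stopping times and supermartingales \citep{kara2026}. Several of these works give rates or treat nonlinear updates, which we do not attempt. For the present theorem, our proof dispenses with all of these constructions, and it places no condition on $\alpha_{t+1}-\alpha_t$.

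Elementary arguments are known for neighboring statements. \citet{kouritzin2015} reason path by path, but they take a strong law for the coefficients as input and assume symmetric positive semidefinite $\A_t$ and polynomial learning rates. \citet{mitra2024} gives a simple mean-square analysis for a constant learning rate, after first bounding the iterates by induction. Closest in outline to our proof is the analysis of Markov chain gradient descent by \citet{sun2018}, who bound a weighted sum of expected errors and then use slow variation. However, they assume a compact domain or bounded gradients, need extra logarithmic factors in the condition on $\sum_t\alpha_t^2$, and conclude convergence in expectation. In our proof, normalization supplies the boundedness, and telescoping over the whole past avoids the logarithmic factors.

The individual devices we use are classical. Expressing the logarithmic growth of a random linear system through its direction goes back to \citet{furstenberg1963} and \citet{khasminskii1967}. Summed in the other order, the double sum in our direction estimate corresponds to the correction term of the perturbed Lyapunov function method \citep{kushner2003}. The fact about slowly varying sequences that we reprove in the last step appears in \citet{alber1998} and as Lemma~2 of \citet{sun2018}. The use of column sums for positive definiteness is due to \citet{sutton1988}, and was applied to emphatic weightings by \citet{sutton2016} and \citet{jiang2021a}. To our knowledge, the combination used for Proposition~\ref{p:linear} has not appeared before.

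\section{Conclusion}
We gave a short proof of the convergence theorem for {\model} under its original assumptions, with an explicit tolerance for the emphasis error. Measuring the error on a logarithmic scale makes the noise bounded from the start, so a single estimate in expectation yields almost sure convergence. Like the original theorem, ours keeps $\theta$ fixed and gives no rate. Whether an equally short argument handles an emphasis learned alongside the values is left for future work.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Linear updates}\label{app:linear}

\paragraph{Proof of Proposition~\ref{p:linear}}
\begin{proof}
Let $\w_\infty\doteq\A^{-1}\bb$, $\be_t\doteq\w_t-\w_\infty$, $\sigma\doteq\sum_t\alpha_t^2$, and
\[
\x_t\doteq\begin{pmatrix}\be_t\\1\end{pmatrix},\qquad
\M_t\doteq\begin{pmatrix}\A_t&\A_t\w_\infty-\bb_t\\0&0\end{pmatrix},\qquad
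\M\doteq\begin{pmatrix}\A&0\\0&0\end{pmatrix}.
\]
Then $\x_{t+1}=\x_t-\alpha_t\M_t\x_t$ and $\norm{\x_t}\ge1$. By (a) and (b), there is a deterministic $L$ with
\[
\norm{\M_t}_F\le L,\qquad\norm{\M}_F\le L,\qquad\norm{\E[\M-\M_t\mid\calG_k]}_F\le L\beta_{t-k}\quad(t\ge k).
\]
Put $\bu_t\doteq\x_t/\norm{\x_t}$ and $\bU_t\doteq\bu_t\bu_t^\top$. The matrix $\bU_t$ is $\calG_t$-measurable, $\norm{\bU_t}_F=1$, and the triangle inequality gives
\begin{equation}\label{eq:slow}
\norm{\bU_{t+1}-\bU_t}_F\le2\norm{\bu_{t+1}-\bu_t}\le4\,\frac{\norm{\x_{t+1}-\x_t}}{\norm{\x_t}}\le4L\alpha_t.
\end{equation}

\emph{Length.} Since $\log z\le z-1$,
\[
2\log\frac{\norm{\x_{t+1}}}{\norm{\x_t}}=\log\norm{\bu_t-\alpha_t\M_t\bu_t}^2\le-2\alpha_t\ip{\M_t}{\bU_t}+L^2\alpha_t^2.
\]
Summing over $t<T$ and using $\log\norm{\x_T}\ge0$, we get for every $T$
\begin{equation}\label{eq:length}
\sum_{t<T}\alpha_t\ip{\M_t}{\bU_t}\le\log\norm{\x_0}+\tfrac12L^2\sigma.
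\end{equation}

\emph{Direction.} Write $\bU_t=\bU_0+\sum_{k<t}(\bU_{k+1}-\bU_k)$. Conditioning on $\calG_0$ for the first term and on $\calG_{k+1}$ for the $k$th increment, we get from \eqref{eq:slow}
\[
|\E\ip{\M-\M_t}{\bU_t}|\le L\beta_t+4L^2\sum_{k<t}\alpha_k\beta_{t-k-1}.
\]
For each lag $j=t-k-1$, Cauchy--Schwarz gives $\sum_k\alpha_k\alpha_{k+j+1}\le\sigma$. Also $\alpha_t\le\sqrt\sigma$. Hence
\begin{equation}\label{eq:direction}
\sum_t\alpha_t\,|\E\ip{\M-\M_t}{\bU_t}|\le\big(L\sqrt\sigma+4L^2\sigma\big)\sum_j\beta_j<\infty.
\end{equation}

\emph{Limit.} By (c), there is $\lambda>0$ such that
\begin{equation}\label{eq:h}
h_t\doteq\ip{\M}{\bU_t}=\frac{\be_t^\top\A\be_t}{1+\norm{\be_t}^2}\ge\frac{\lambda\norm{\be_t}^2}{1+\norm{\be_t}^2}\ge0.
\end{equation}
Taking expectations in \eqref{eq:length} and adding \eqref{eq:direction} bounds $\E\sum_{t<T}\alpha_th_t$ uniformly in $T$. By monotone convergence, $\sum_t\alpha_th_t<\infty$ almost surely. Fix a sample path on which this holds. By \eqref{eq:slow}, $|h_{t+1}-h_t|\le4L^2\alpha_t$, so
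\[
|h_{t+1}^2-h_t^2|\le8L^2\alpha_th_t+16L^4\alpha_t^2.
\]
The right side is summable, so $h_t^2$ converges, and therefore $h_t$ does. The limit is $0$, because $\sum_t\alpha_th_t<\infty=\sum_t\alpha_t$. By \eqref{eq:h}, $\be_t\to0$.
\end{proof}

\section{\model}\label{app:xetd}

Let $\calH_t$ be the $\sigma$-algebra generated by $(S_0,A_0,\dots,S_t)$. By Assumption~\ref{a:coverage}, the factor $\rho_t$ turns an average over $\mu(\cdot|S_t)$ into one over $\pi(\cdot|S_t)$. Applying this $j$ times gives, for any $\y\in\mathbb R^{\calS}$,
\begin{equation}\label{eq:is}
\E[c_{t,j}\,y(S_{t+j})\mid\calH_t]=\big((\bP_\pi\bGamma)^j\y\big)(S_t).
\end{equation}

\paragraph{Proof of Proposition~\ref{p:mixing}}
\begin{proof}
The coefficients take finitely many values, which gives (a). For any fixed $\w$,
\[
\E[\rho_k\delta_k(\w)\mid\calH_k]=\big(\br_\pi-(\I-\bP_\pi\bGamma)\bPhi\w\big)(S_k).
\]
Using \eqref{eq:is} and $\sum_{j<n}(\bP_\pi\bGamma)^j(\I-\bP_\pi\bGamma)=\I-\Q$, we get
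\[
\E[\bb_t-\A_t\w\mid\calH_t]=f_\theta(S_t)\bphi(S_t)\,\big(\br_\pi^n-(\I-\Q)\bPhi\w\big)(S_t).
\]
Thus $\E[(\A_t,\bb_t)\mid\calH_t]=g(S_t)$ for a fixed function $g$ whose mean under $\bd_\mu$ is $(\A,\bb)$.

In the sequential setting, take $\calG_k\doteq\calH_{k+n}$. For $t\ge k+n$, the conditional mean of $(\A_t,\bb_t)$ given $\calG_k$ is the mean of $g$ under $\bP_\mu^{t-k-n}(S_{k+n},\cdot)$. So \eqref{eq:ergodic} gives (b) with $\beta_j=C'q^j$, where by (a) we can take $C'$ large enough to cover the lags $j<n$ too. In the i.i.d.\ setting, let $\calG_k$ be generated by the segments used in updates $0,\dots,k-1$. Then (b) holds with $\beta_j=0$.
\end{proof}

\paragraph{Proof of Proposition~\ref{p:stability}}
\begin{proof}
Let $m(s)\doteq d_\mu(s)f(s)=\lim_t\E[F_t\mathbf 1\{S_t=s\}]$. Since $F_t\ge1$, we have $m(s)\ge d_\mu(s)$. Since $F_t$ is $\calH_t$-measurable, the trace recursion and \eqref{eq:is} give
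\[
\E[F_{t+n}\mathbf 1\{S_{t+n}=s'\}]=\Pr(S_{t+n}=s')+\sum_s\E[F_t\mathbf 1\{S_t=s\}]\,\Q(s,s').
\]
Letting $t\to\infty$ yields $(\I-\Q)^\top\bmm=\bd_\mu$.

Let $\beps$ and $\bnu=\bmm+\beps$ be the diagonals of $\D_\mu^\epsilon$ and $\D_\mu^\theta$, so that $\max_s|\epsilon(s)|=\norm{\D_\mu^\epsilon}$. The matrix $\Q$ is nonnegative with row sums at most $1$, so the entries of $\I-\Q$ lie in $[-1,1]$. Hence every entry of $\bnu$, and every entry of $\bnu-\Q^\top\bnu=\bd_\mu+(\I-\Q)^\top\beps$, is at least $\kappa>0$. For any $\y$,
\[
\y^\top\D_\mu^\theta\Q\y\le\sum_{s,s'}\nu(s)\Q(s,s')\,\frac{y(s)^2+y(s')^2}{2}\le\frac12\sum_s(\bnu+\Q^\top\bnu)(s)\,y(s)^2.
\]
Therefore
\[
\y^\top\D_\mu^\theta(\I-\Q)\y\ge\frac12\sum_s(\bnu-\Q^\top\bnu)(s)\,y(s)^2\ge\frac\kappa2\norm{\y}^2,
\]
and the claim is the case $\y=\bPhi\w$.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:main}}
\begin{proof}
If $\norm{\D_\mu^\epsilon}<\eta$, then $\kappa>0$, so $\A$ is p.d.\ by Proposition~\ref{p:stability} and Assumption~\ref{a:rank}. Proposition~\ref{p:mixing} supplies the other hypotheses of Proposition~\ref{p:linear}, which gives $\w_t\to\A^{-1}\bb$ almost surely.
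\end{proof}

\end{document}
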